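\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=28mm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\DeclareMathOperator{\sxdeg}{sxdeg}
\DeclareMathOperator{\svec}{svec}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Diag}{Diag}
\newcommand{\R}{\mathbb{R}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\LL}{\mathbb{L}}
\newcommand{\Sym}{\mathbb{S}}
\newcommand{\CP}{\mathcal{CP}}
\newcommand{\NN}{\mathcal{DNN}_{\mathrm{NN}}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\ii}{\mathrm{i}}

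\title{Generalized doubly nonnegative cones that require\\
semidefinite blocks of quadratic order}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}\noindent
This study concerns the cost of the generalized doubly nonnegative cone of Nishijima and Nakata.
Over a symmetric cone of dimension $n$, it is described by a moment matrix of order $n(n+1)/2$, whereas the ordinary doubly nonnegative cone needs only a block of order $n$.
We show that the quadratic growth cannot be avoided in general by any exact semidefinite representation, however many auxiliary variables and blocks it uses.
We treat products of an orthant and positive semidefinite cones, and products of second-order cones and an orthant whose dimension is at least that of each of them.
For these, we determine the least possible order of the largest block up to a logarithmic factor, and up to a constant when the factors other than the orthant have equal size or are bounded in number.
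In particular, this order is $\Theta(n^2)$ for both families of cones in the experiments of Nishijima and Nakata.
In the positive semidefinite case, the lower bound extends to every tighter convex conic relaxation of the generalized completely positive cone.
\end{abstract}

\section{Introduction}\label{sec:intro}
The generalized completely positive cone over a closed cone $\K\subseteq\R^n$ is
\[
\CP(\K):=\operatorname{conv}\{yy^\top\mid y\in\K\}.
\]
Linear optimization over such cones captures mixed-binary quadratic programs~\cite{Burer} and, under suitable assumptions, quadratically constrained~\cite{BD} and rank-constrained problems~\cite{BMP}.
The cone $\K$ in these reformulations typically has one of the forms
\begin{align}
\K&=\R_+^{n_1}\times\prod_{h=2}^N\LL^{n_h},\label{eq:S}\\
\K&=\R_+^{n_1}\times\prod_{h=2}^N\svec(\Sym_+^{n_h}),\label{eq:P}
\end{align}
where $\LL^p$ is the second-order cone of dimension $p$ and $\Sym_+^m$ is the positive semidefinite cone of order $m$.
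Both are symmetric cones.
For a symmetric cone of rank at least five, $\CP(\K)$ has no semidefinite representation~\cite{BKT,N26}, so a semidefinite model must relax it.

Nishijima and Nakata~\cite{NN} compared three relaxations that reduce to the doubly nonnegative (DNN) cone when $\K$ is an orthant.
These generalized DNN (GDNN) cones are said to be of ZVP, NN, and BD type, after the constructions in \cite{ZVP}, \cite{NNh}, and \cite{BD}, respectively.
The NN-type cone $\NN(\K)$ is contained in the ZVP-type cone~\cite[Theorems~4.9 and~4.17]{NN} and also in the BD-type cone (Remark~\ref{rem:BD}).
However, its description involves a moment matrix of order $T_n:=n(n+1)/2$, against a matrix of order $n$ for the ZVP-type cone.
In the experiments of \cite[Section~5]{NN}, conducted over
\begin{equation}\label{eq:tests}
\R_+^{2p+1}\times\LL^p\qquad\text{and}\qquad\R_+\times\svec(\Sym_+^m)^3,
\end{equation}
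the NN-type relaxation exhausted the memory on all but the smallest instances, and the moment matrix was named as a likely cause.
This raises the question of whether the same cone can be described by blocks of order $O(n)$.

The relevant quantity is the semidefinite extension degree, written $\sxdeg$, which is the least order of the largest block over all semidefinite representations.
Building on an argument of Fawzi~\cite{Fawzi}, Averkov~\cite{Averkov} introduced it and proved that the full cone of quartic moments has degree $T_n$; see \cite{Saunderson,Scheiderer} for further developments.
This does not answer the question, because $\NN(\K)$ is a projection of that cone onto a space of much smaller dimension.
Such a projection can indeed remove the large block: if $\K$ is an orthant or a single second-order cone, the degree of $\NN(\K)$ is only $n$ (see \cite[Proposition~4.12]{NN}).
To our knowledge, the bound $n$, which follows from Averkov's theorem, is the best lower bound previously available for $\NN(\K)$.

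In the present work, we answer the question in the negative.
For $\K$ as in \eqref{eq:S} or \eqref{eq:P} with $N\ge2$, let $d_h$ be the dimension of the $h$th factor, so that $d_h=n_h$ or $d_h=T_{n_h}$, and put
\[
\beta(\K):=n_1+\sum_{h=2}^NT_{d_h},\qquad
\kappa(\K):=\bigl|\{\lfloor\log_2n_h\rfloor\mid h=2,\dots,N\}\bigr|.
\]
Note that $\kappa(\K)\le\min\{N-1,\,1+\log_2n\}$, and that $\kappa(\K)=1$ if $n_2=\dots=n_N$.

\begin{theorem}\label{thm:main}
Let $N\ge2$, and let $\K$ have the form \eqref{eq:P}, or the form \eqref{eq:S} with $n_1\ge\max_{h\ge2}n_h$. Then
\[
\frac{\beta(\K)}{4000\,\kappa(\K)}\le\sxdeg\NN(\K)\le\beta(\K).
\]
In the case \eqref{eq:P}, the lower bound holds for every convex cone $\cD$ with $\CP(\K)\subseteq\cD\subseteq\NN(\K)$.
\end{theorem}

The upper bound is the standard reduction by sign symmetries~\cite{GP,Lofberg}, and our contribution is the lower bound.
It gives degree $\Theta(n^2)$ for both families in \eqref{eq:tests}.
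It also shows that the NN-type cone over $\R_+^p\times\LL^p$ has degree $\Theta(p^2)$, although the degree over either factor is $p$.
In the case \eqref{eq:P}, no GDNN cone that is at least as tight as $\NN(\K)$ can escape the bound.

Both cases are proved by recovering, from $\NN(\K)$, a cone of moments of high degree to which Averkov's theorem applies.
For positive semidefinite cones, linear constraints force the moments onto a trigonometric curve whose frequencies are digits in a number system.
For second-order cones, the equations that we need involve moments that the projection discards.
We enforce them with a penalty built from the orthant variables and the Hopf map, and then pass to a closure.

Section~\ref{sec:pre} fixes the notation and recalls the tools for bounding the degree.
Section~\ref{sec:NN} describes the NN-type cone and gives the upper bound.
Section~\ref{sec:lower} proves the two lower bounds.
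Section~\ref{sec:comp} deduces Theorem~\ref{thm:main} and treats the cones \eqref{eq:tests}, and Section~\ref{sec:conc} lists the questions that remain.

\section{Preliminaries}\label{sec:pre}
\subsection{Notation}
We write $\|\cdot\|$ for the Euclidean norm, $S^{k-1}$ for the unit sphere in $\R^k$, and $\Sym^k$ for the space of real symmetric matrices of order $k$.
The map $\svec\colon\Sym^k\to\R^{T_k}$ is the usual linear isometry.
A form is a homogeneous polynomial.
Variables of forms are real, but complex coefficients are allowed where indicated.
We then write $|f|^2=f\bar f$ and extend real linear functionals complex-linearly.

\subsection{Jordan squares}
Throughout, $\K\subseteq\R^n$ is as in \eqref{eq:S} or \eqref{eq:P}, and we exclude the trivial case $n=1$.
The Jordan square $x\circ x$ of $x\in\R^n$ is computed block by block.
An orthant coordinate $s$ is sent to $s^2$, a second-order block $(\tau,\omega)\in\R\times\R^{n_h-1}$ to
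\[
(\tau^2+\|\omega\|^2,\ 2\tau\omega),
\]
and a matrix block $\svec(Z)$ to $\svec(Z^2)$.
We have $\K=\{x\circ x\mid x\in\R^n\}$.
This cone is self-dual and has a nonempty interior, and the identity element $e$ satisfies $e^\top(x\circ x)=\|x\|^2$.

\subsection{Semidefinite extension degree}
For a convex set $\cC$, let $\sxdeg\cC$ be the least $k$ such that $\cC$ is an affine image of the solution set of finitely many real linear matrix inequalities of order at most $k$.
If there is no such $k$, the degree is infinite.
We use two known results.

\begin{lemma}[{\cite[Lemma~1.4 and Proposition~1.7]{Scheiderer}}]\label{lem:ops}
The degree of a convex cone does not increase when we take a linear image, intersect with a linear subspace, or take the dual cone.
Hence, it does not increase when we take the closure.
\end{lemma}

\begin{theorem}[Averkov~\cite{Averkov}, in the form of {\cite[Theorem~2.13]{Scheiderer}}]\label{thm:Av}
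Let $\cC$ be a closed convex semialgebraic set and let $k\ge1$.
Suppose that there are arbitrarily large finite sets $S\subseteq\cC$ with the following property: for each $k$-element subset $S'$ of $S$, some affine function is nonnegative on $\cC$, zero on $S'$, and positive on $S\setminus S'$.
Then $\sxdeg\cC\ge k+1$.
\end{theorem}

We apply this theorem through a general position argument, as is done for sums of squares in \cite{Averkov}.

\begin{lemma}\label{lem:crit}
Let $\cC$ be a convex cone, $\psi\colon\R^l\to\cC$ a map, and $V$ a vector space of real analytic functions on $\R^l$ of finite dimension $k\ge2$.
Suppose that for each $f\in V$ there is a linear functional $\lambda$, nonnegative on $\cC$, such that $\lambda(\psi(y))=f(y)^2$ for all $y$.
Then $\sxdeg\cC\ge k$.
\end{lemma}

\begin{proof}
We may assume that the degree is finite, so that $\cC$ is semialgebraic, and by Lemma~\ref{lem:ops} that $\cC$ is closed.
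Choose $y_1,y_2,\dots$ inductively as follows.
For each set of at most $k-1$ points already chosen, take a nonzero element of $V$ vanishing on it.
The product of these finitely many analytic functions is not identically zero, and we take the next point outside its zero set.
The evaluations at any $k$ of the points are then linearly independent on $V$.

For any $k-1$ of the points, some nonzero $f\in V$ vanishes on them, and it vanishes at no other $y_j$.
The corresponding functionals $\lambda$ show that the points $\psi(y_j)$ are distinct and that Theorem~\ref{thm:Av} applies with $k-1$ in place of $k$.
\end{proof}

Taking $\psi(x)=(x\circ x)(x\circ x)^\top$ and letting $V$ be spanned by the entries of $x\circ x$, we obtain
\begin{equation}\label{eq:n}
\sxdeg\cD\ge n\quad\text{for every convex cone $\cD$ with }\CP(\K)\subseteq\cD\subseteq\Sym_+^n.
\end{equation}
The ZVP-type cone attains this bound, being the intersection of $\Sym_+^n$ with a polyhedral cone~\cite[Proposition~3.4]{NN}.

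\section{NN-Type Generalized Doubly Nonnegative Cone}\label{sec:NN}
\subsection{Description by moments}
The cone $\NN(\K)$ is defined in \cite{NN} as the dual of
\begin{equation}\label{eq:def}
\{A\in\Sym^n\mid(x\circ x)^\top A(x\circ x)\text{ is a sum of squares}\}.
\end{equation}
Let $\cL$ be the closed convex cone of linear functionals on quartic forms in $x$ that are nonnegative on squares of real quadratic forms.
For $L\in\cL$, put
\[
X(L):=L\bigl((x\circ x)(x\circ x)^\top\bigr)\in\Sym_+^n,
\]
where $L$ acts entrywise.
We call a quartic form \emph{visible} if it is a quadratic form in the entries of $x\circ x$.
The value of $L$ at a visible form is a linear function of $X(L)$.

A complex quadratic form $f$ is \emph{null} for $L$ if $L(|f|^2)=0$.
The following facts are used repeatedly.
\begin{enumerate}
\item[(N1)] If $L(\sum_j|f_j|^2)=0$, then all $f_j$ and $\bar f_j$ are null. If $f$ is null, then $L(fg)=0$ for every quadratic form $g$, by the Cauchy--Schwarz inequality.
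\item[(N2)] If $L(x_i^4)=0$, then $L$ vanishes on every monomial containing $x_i$. Indeed, $x_i^2$ is null, so $L(x_i^2x_j^2)=0$, and hence $x_ix_j$ is null for every $j$.
\end{enumerate}
The definition of null forms and (N1) carry over when the quadratic forms are replaced with any space of polynomials on whose squares the functional is nonnegative.

The next description is that of \cite[Corollary~4.4 and Remark~4.15]{NN}. We include a short proof.

\begin{proposition}\label{prop:mom}
$\NN(\K)=\{X(L)\mid L\in\cL\}$.
\end{proposition}

\begin{proof}
The cone of quartic sums of squares is closed, so it is the dual of $\cL$.
Thus \eqref{eq:def} is the dual of $X(\cL)$, and $\NN(\K)=\cl X(\cL)$.
If $L\in\cL$ and $X(L)=O$, then $L(\|x\|^4)=e^\top X(L)e=0$, and $L=0$ by (N1).
A linear map whose kernel meets a closed convex cone only at the origin sends it to a closed cone.
\end{proof}

\begin{remark}\label{rem:BD}
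For $a,a'\in\K$, the quadratic forms $a^\top(x\circ x)$ and $a'^\top(x\circ x)$ are nonnegative, so their product is a sum of squares.
Hence $a^\top X(L)a'\ge0$, that is, $X(L)\K\subseteq\K$.
Since the BD-type cone is $\{X\in\Sym_+^n\mid X\K\subseteq\K\}$, it contains $\NN(\K)$.
This confirms \cite[Conjecture~5.1]{NN}.
\end{remark}

\subsection{Reduction by sign symmetries}
\begin{proposition}\label{prop:upper}
$\sxdeg\NN(\K)\le\beta(\K)$.
\end{proposition}

\begin{proof}
Regard each orthant coordinate as a block of dimension one.
Changing the sign of a block of $x$ does not change $x\circ x$.
By averaging, we may therefore restrict Proposition~\ref{prop:mom} to functionals that are invariant under all these sign changes.
The moment matrix of such a functional is block diagonal.
One diagonal block, of order $\beta(\K)$, is indexed by the products of two variables from the same block of $x$.
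Each pair of distinct blocks of $x$, of dimensions $d$ and $d'$, gives a further diagonal block of order $dd'\le T_d+T_{d'}\le\beta(\K)$.
\end{proof}

\section{Lower Bounds on the Order of the Blocks}\label{sec:lower}
\subsection{When the factors are an orthant and second-order cones}
This subsection is devoted to the following result.

\begin{theorem}\label{thm:soc}
Let $\K$ have the form \eqref{eq:S}, let $b,t\ge1$ be integers, and put $p:=4b+3$.
If $n_1\ge4p$ and at least $t$ of the second-order factors have dimension at least $p$, then
\[
\sxdeg\NN(\K)\ge t(b+1)^2.
\]
\end{theorem}

\subsubsection{Restriction to a common boundary ray}
Let $s_1,\dots,s_{4p}$ be orthant coordinates of $x$.
Choose $t$ second-order blocks of dimension at least $p$, and denote the first $p$ coordinates of the $g$th of them by $u_g=(\tau_g,\omega_g)\in\R\times\R^{p-1}$.
The other coordinates of these blocks are called \emph{surplus}.
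With $J:=\Diag(1,-I_{p-1})$, Lagrange's identity gives
\begin{equation}\label{eq:ray}
(u_g\circ u_g)^\top J(u_h\circ u_h)=(u_g^\top Ju_h)^2+\sum_{j<k}(u_{g,j}u_{h,k}-u_{g,k}u_{h,j})^2.
\end{equation}
Let $\cL_0$ consist of those $L\in\cL$ that vanish on every monomial containing a surplus coordinate and on the forms \eqref{eq:ray} for all $g,h\in\{1,\dots,t\}$.

\begin{lemma}\label{lem:slice}
The cone $X(\cL_0)$ is the intersection of $\NN(\K)$ with a linear subspace.
\end{lemma}

\begin{proof}
Let $(\tau,\tilde\omega)$ be a chosen block, with all its coordinates.
Every $L\in\cL_0$ vanishes on the visible form $(\tau^2-\|\tilde\omega\|^2)^2$ and on the visible forms $\tau^2x_i^2$, where $x_i$ is a surplus coordinate of this block.
Conversely, if $L\in\cL$ vanishes on these forms, then $L(\|\tilde\omega\|^2x_i^2)=L(\tau^2x_i^2)=0$ by (N1).
Hence $L(x_i^4)=0$, and (N2) removes $x_i$.
Once the surplus coordinates are removed, the value of $L$ at \eqref{eq:ray} is a fixed linear function of $X(L)$.
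Thus $\cL_0$ is defined within $\cL$ by linear equations on $X(L)$.
\end{proof}

Let $L\in\cL_0$.
The minors in \eqref{eq:ray} are null, so $L(u_{g_1,j_1}\cdots u_{g_4,j_4})$ does not change when $j_1,\dots,j_4$ are permuted.
Consequently, there is a linear functional $\hat L$ on the forms of bidegree $(4,4)$ in $c\in\R^t$ and $u=(\tau,\omega)\in\R^p$ such that
\begin{equation}\label{eq:hat}
L\bigl(f(u_1,\dots,u_t)\bigr)=\hat L\bigl(f(c_1u,\dots,c_tu)\bigr)
\end{equation}
for every quartic form $f$.
Every form of bidegree $(2,2)$ arises from a quadratic form by this substitution, so $\hat L$ is nonnegative on the squares of such forms.
By \eqref{eq:ray} with $g=h$, the forms $c_g^2(\tau^2-\|\omega\|^2)$ are null for $\hat L$.

\subsubsection{A penalty built from the Hopf map}
Put $\rho_0=\rho_{2b}=1$ and $\rho_j=2$ for $0<j<2b$.
For $\omega\in\R^{p-1}=\R^{4b+2}$, with coordinates $\omega^{(1)},\dots,\omega^{(4b+2)}$, define
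\[
z_j=z_j(\omega):=\bigl(\omega^{(2j+1)}+\ii\,\omega^{(2j+2)}\bigr)/\sqrt{\rho_j}\qquad(j=0,\dots,2b).
\]
The vectors $z^-:=(z_0,\dots,z_{2b-1})$ and $z^+:=(z_1,\dots,z_{2b})$ satisfy
\[
\|\omega\|^2=\sum_{j=0}^{2b}\rho_j|z_j|^2=\|z^-\|^2+\|z^+\|^2.
\]
Using the Hermitian inner product, define a quadratic map $q\colon\R^{p-1}\to\R^3$ by the formula of the classical Hopf map,
\[
q(\omega):=\bigl(\|z^-\|^2-\|z^+\|^2,\ 2\operatorname{Re}\langle z^-,z^+\rangle,\ 2\operatorname{Im}\langle z^-,z^+\rangle\bigr).
\]
The complex Lagrange identity yields
\begin{equation}\label{eq:R}
R(\omega):=\|\omega\|^4-\|q(\omega)\|^2=4\sum_{0\le j<k<2b}|z_jz_{k+1}-z_{j+1}z_k|^2.
\end{equation}
We would like to impose $\hat L(\|c\|^4R)=0$, but this value is not among the data recorded by $X(L)$.
We therefore bound it from above by a value that is.

Let $\Xi$ be a set of $p$ affinely independent points of $S^{p-2}$.
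Let $\Delta\subseteq S^2$ be the vertex set of a regular tetrahedron, so that
\begin{equation}\label{eq:tetra}
\sum_{\alpha\in\Delta}\alpha=0,\qquad\sum_{\alpha\in\Delta}\alpha\alpha^\top=\tfrac43I_3.
\end{equation}
Enumerate $\Xi\times\Delta$ as $(\xi_i,\alpha_i)$, $i=1,\dots,4p$.
The quadratic forms $P_i(\eta):=2\|\eta\|^2+2\alpha_i^\top q(\eta)$ satisfy $0\le P_i(\eta)\le4\|\eta\|^2$ by \eqref{eq:R}.
Writing $Q:=\sum_gq(\omega_g)$, we define the quartic form
\begin{equation}\label{eq:F}
F:=\Bigl\|\sum_i\alpha_is_i^2-Q\Bigr\|^2+\sum_{i,g}s_i^2P_i(\omega_g-\tau_g\xi_i)
+\Bigl[\Bigl(\sum_g\|\omega_g\|^2\Bigr)^2-\|Q\|^2\Bigr].
\end{equation}

\begin{lemma}\label{lem:F}
On $\cL_0$, the value $L(F)$ is a fixed linear function of $X(L)$, and
\[
L(F)\ge\hat L(\|c\|^4R)\ge0.
\]
\end{lemma}

\begin{proof}
The difference $P_i(\omega_g-\tau_g\xi_i)-2\alpha_i^\top q(\omega_g)$ is a linear combination of $\tau_g^2$, $\|\omega_g\|^2$, and the entries of $\tau_g\omega_g$.
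When \eqref{eq:F} is expanded, the terms $\|Q\|^2$ and $2s_i^2\alpha_i^\top Q$ cancel.
What remains is a quadratic form in the quantities $s_i^2$, $\tau_g^2$, $\|\omega_g\|^2$, and $\tau_g\omega_g$.
Since $\tau_g^2-\|\omega_g\|^2$ is null, replacing both $\tau_g^2$ and $\|\omega_g\|^2$ with their mean does not change the value of $L$.
The result is a quadratic form in the $s_i^2$ and the entries of the $u_g\circ u_g$, which proves the first claim.

The first two terms of \eqref{eq:F} are sums of squares.
Under the substitution in \eqref{eq:hat}, the bracket becomes $\|c\|^4R(\omega)$, which is a sum of squares by \eqref{eq:R}.
\end{proof}

\subsubsection{Functionals with small penalty}
We next show that every zero of $R$ can be approached while the penalty tends to zero.
Let $\Gamma:=S^{t-1}\times S^{p-2}$, and identify $(c,\omega)\in\Gamma$ with the point given by $u_g=c_g(1,\omega)$, $g=1,\dots,t$.
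Let $\cH$ be the space of restrictions to $\Gamma$ of the real quadratic forms in $u_1,\dots,u_t$.

\begin{lemma}\label{lem:measures}
For every linear map $\ell\colon\cH\to\R^3$ and every $\varepsilon>0$, there are finitely supported nonnegative measures $\nu_1,\dots,\nu_{4p}$ on $\Gamma$ such that
\[
\sum_i\alpha_i\int f\,d\nu_i=\ell(f)\quad(f\in\cH),\qquad\sum_i\int\|\omega-\xi_i\|^2\,d\nu_i\le\varepsilon.
\]
\end{lemma}

\begin{proof}
The point evaluations $\delta_{(c,\omega)}$ span the dual space $\cH^*$.
Hence
\[
\pi(\lambda):=\inf\Bigl\{\sum_k|a_k|\dist(\omega^k,\Xi)^2\Bigm|\lambda=\sum_ka_k\delta_{(c^k,\omega^k)}\Bigr\},
\]
with the infimum over finite real combinations, is a finite seminorm on $\cH^*$.
It is continuous because $\cH^*$ has finite dimension.
We claim that it is identically zero.

Fix $c\in S^{t-1}$ and $\xi\in\Xi$.
Clearly $\pi(\delta_{(c,\xi)})=0$.
If $\omega(\theta)$ is a smooth curve on $S^{p-2}$ with $\omega(0)=\xi$, then
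\[
\pi\bigl((\delta_{(c,\omega(\theta))}-\delta_{(c,\xi)})/\theta\bigr)\le\|\omega(\theta)-\xi\|^2/|\theta|\longrightarrow0\qquad(\theta\to0).
\]
Thus the subspace $\pi^{-1}(0)$ also contains the derivatives at $(c,\xi)$ along $S^{p-2}$.

Suppose that this subspace annihilates $f\in\cH$.
For fixed $c$, write $f(c,\omega)=(1,\omega)^\top B(1,\omega)$ with $B\in\Sym^p$, and put $w_\xi:=(1,\xi)$.
The vector $Bw_\xi$ is orthogonal to $w_\xi$ and to all $(0,\eta)$ with $\eta\perp\xi$.
These vectors span $(Jw_\xi)^\perp$, so $Bw_\xi=\sigma_\xi Jw_\xi$ for a scalar $\sigma_\xi$.
For distinct $\xi,\xi'\in\Xi$, the symmetry of $B$ gives $(\sigma_\xi-\sigma_{\xi'})(1-\xi^\top\xi')=0$, whence $\sigma_\xi=\sigma_{\xi'}$.
Since the $w_\xi$ form a basis of $\R^p$, the matrix $B$ is a multiple of $J$.
Therefore $f=0$ on $\Gamma$, and the claim follows.

Applying the claim to the three components of $\ell$, we can write $\ell=\sum_ka_k\delta_{(c^k,\omega^k)}$ with $a_k\in\R^3$ and $\sum_k\|a_k\|\dist(\omega^k,\Xi)^2\le\varepsilon/3$.
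For each $k$, choose a point $\xi\in\Xi$ nearest to $\omega^k$.
For each of the four indices $i$ with $\xi_i=\xi$, give $\nu_i$ the mass $\frac34(\|a_k\|+\alpha_i^\top a_k)\ge0$ at $(c^k,\omega^k)$.
By \eqref{eq:tetra}, these masses add up to $3\|a_k\|$, and their sum weighted by the $\alpha_i$ is $a_k$.
\end{proof}

Fix a probability measure $\mu_0$ whose support is $\Gamma$.

\begin{lemma}\label{lem:small}
Let $(c^*,\omega^*)\in\Gamma$ satisfy $R(\omega^*)=0$, and let $\varepsilon>0$.
There is $L\in\cL_0$ with $L(F)\le5\varepsilon$ that acts on the quartic forms in $u_1,\dots,u_t$ as integration against $\mu:=\delta_{(c^*,\omega^*)}+\varepsilon\mu_0$.
\end{lemma}

\begin{proof}
Since $\mu$ has full support, $\langle f,f'\rangle_\mu:=\int ff'\,d\mu$ is an inner product on $\cH$.
Apply Lemma~\ref{lem:measures} to $\ell(f):=\int Qf\,d\mu$, and let $\phi_i\in\cH$ satisfy $\langle\phi_i,f\rangle_\mu=\int f\,d\nu_i$ for all $f\in\cH$.
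The components of $Q$ belong to $\cH$, so
\begin{equation}\label{eq:riesz}
\sum_i\alpha_i\phi_i=Q\quad\text{on }\Gamma.
\end{equation}
Choose $\Lambda\ge0$ such that $\langle\phi_i,\phi_j\rangle_\mu+\Lambda\ge0$ for all $i,j$.
For quadratic forms $f$ and quartic forms $f'$ in $u_1,\dots,u_t$, and for all $i,j$, set
\[
L(f'):=\int f'\,d\mu,\qquad L(s_i^2f):=\int f\,d\nu_i,\qquad L(s_i^2s_j^2):=\langle\phi_i,\phi_j\rangle_\mu+\Lambda.
\]
Let $L$ vanish on the remaining monomials, which are those that have odd degree in some $s_i$ or contain another coordinate of $x$.

A real quadratic form in the $s_i$ and $u_g$ can be written as
\[
G=\sum_ia_is_i^2+f+\sum_is_il_i+\sum_{i<j}a_{ij}s_is_j,
\]
where $f$ is quadratic and the $l_i$ are linear in $u_1,\dots,u_t$. Then
\begin{align*}
L(G^2)={}&\Bigl\|\sum_ia_i\phi_i+f\Bigr\|_\mu^2+\Lambda\Bigl(\sum_ia_i\Bigr)^2\\
&+\sum_i\int l_i^2\,d\nu_i+\sum_{i<j}a_{ij}^2\bigl(\langle\phi_i,\phi_j\rangle_\mu+\Lambda\bigr)\ge0.
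\end{align*}
Hence $L\in\cL$, and $L\in\cL_0$ because the forms \eqref{eq:ray} vanish on $\Gamma$.

By the last formula, \eqref{eq:riesz}, and $\sum_i\alpha_i=0$, the functional $L$ vanishes on the first term of \eqref{eq:F}.
Since $\|c\|=1$ on $\Gamma$, its value at the second term is $\sum_i\int P_i(\omega-\xi_i)\,d\nu_i\le4\varepsilon$.
Its value at the third is $\int R\,d\mu\le\varepsilon$.
\end{proof}

\subsubsection{Proof of Theorem~\ref{thm:soc}}
For $L\in\cL_0$, let $U(L)$ be the matrix with blocks $L((u_g\circ u_g)(u_h\circ u_h)^\top)$, which is a principal submatrix of $X(L)$.
Define the closed convex cone
\[
\cC:=\bigl\{U\bigm|(0,U)\in\cl\{(L(F),U(L))\mid L\in\cL_0\}\bigr\}.
\]
By Lemmas~\ref{lem:ops}, \ref{lem:slice}, and \ref{lem:F}, we have $\sxdeg\cC\le\sxdeg\NN(\K)$.
We verify the assumptions of Lemma~\ref{lem:crit} for $\cC$.

For $\zeta\in\mathbb{C}$, let $\omega(\zeta)\ne0$ be the vector with $z_j=\zeta^j$ for all $j$.
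Then $R(\omega(\zeta))=0$.
For $c\in\R^t$, let $\psi(c,\zeta)$ be $\|\omega(\zeta)\|^{-2}$ times the matrix with blocks $(u_g\circ u_g)(u_h\circ u_h)^\top$, evaluated at $u_g=c_g(\|\omega(\zeta)\|,\omega(\zeta))$.
Letting $\varepsilon\to0$ in Lemma~\ref{lem:small} and rescaling, we obtain $\psi(c,\zeta)\in\cC$.

Let $V$ consist of the real polynomials on $\R^t\times\mathbb{C}\cong\R^{t+2}$ of the form
\[
f(c,\zeta)=\sum_{g=1}^tc_g^2\sum_{j,k=0}^b\gamma^g_{jk}\zeta^j\bar\zeta^k,\qquad\gamma^g_{kj}=\overline{\gamma^g_{jk}}.
\]
Its dimension is $t(b+1)^2$.
Given $f\in V$, consider
\[
\Phi:=\sum_{g,h}\ \sum_{j,k,j',k'}\gamma^g_{jk}\gamma^h_{j'k'}\,\bigl(\tau_gz_{j+j'}(\omega_g)\bigr)\bigl(\tau_h\bar z_{k+k'}(\omega_h)\bigr).
\]
This is a quadratic form in the entries of the $u_g\circ u_g$, so its real part defines a linear functional $\lambda$ with $\lambda(U(L))=\operatorname{Re}L(\Phi)$.
Direct substitution gives $\lambda(\psi(c,\zeta))=f(c,\zeta)^2$.
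It remains to prove that $\lambda(U)\ge0$ for $U\in\cC$.

Take $L_r\in\cL_0$ with $L_r(F)\to0$ and $U(L_r)\to U$.
The numbers $\hat L_r(\|c\|^4\|u\|^4)$ are sums of entries of $U(L_r)$, so they are bounded.
The form $\|c\|^4\|u\|^4$ is a positive combination of the squares of all monomials of bidegree $(2,2)$.
By the Cauchy--Schwarz inequality, the sequence $\hat L_r$ is therefore bounded, and we may assume that it converges to some $\hat L$.
This limit is nonnegative on squares, the forms $c_g^2(\tau^2-\|\omega\|^2)$ are null for it, and $\hat L(\|c\|^4R)=0$ by Lemma~\ref{lem:F}.
By \eqref{eq:R}, the forms $c_g^2(z_jz_{k+1}-z_{j+1}z_k)$ and their conjugates are null as well.
It follows that, for indices in $\{0,\dots,2b\}$,
\begin{equation}\label{eq:hankel}
\hat L(c_g^2c_h^2\,z_jz_{j'}\bar z_k\bar z_{k'})\quad\text{depends only on $g$, $h$, $j+j'$, and $k+k'$.}
\end{equation}
For $l=0,\dots,2b$, write $l=l'+l''$ with $0\le l',l''\le b$, and put
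\[
G_l:=\sum_gc_g^2\sum_{j,k=0}^b\gamma^g_{jk}\,z_{j+l'}\bar z_{k+l''}.
\]
Replacing $\tau^2$ with $\|\omega\|^2=\sum_l\rho_lz_l\bar z_l$, and then using \eqref{eq:hankel} and the Hermitian symmetry of the coefficients, we obtain
\begin{align*}
\lambda(U)&=\operatorname{Re}\sum_l\rho_l\sum_{g,h}\ \sum_{j,k,j',k'}\gamma^g_{jk}\gamma^h_{j'k'}\,\hat L\bigl(c_g^2c_h^2\,z_{j+j'}z_l\,\bar z_{k+k'}\bar z_l\bigr)\\
&=\sum_l\rho_l\,\hat L(|G_l|^2)\ge0.
\end{align*}
Lemma~\ref{lem:crit} now gives $\sxdeg\cC\ge t(b+1)^2$.\qed

\subsection{When the factors are an orthant and positive semidefinite cones}
Here the orthant is not needed, and all the test points are completely positive.
This is why the bound extends to tighter relaxations.

Fix an integer $b\ge1$, and put
\[
M:=2b+1,\qquad D:=\frac{M^4-1}{2},\qquad\cA:=\{jM^s\mid j\in\mathbb{Z},\ |j|\le b,\ s=0,1,2,3\}.
\]
The set $\cA$ has $8b+1$ elements, and $D$ is even.
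Every integer $k$ with $|k|\le D$ has a unique expansion $k=\sum_{s=0}^3k_sM^s$ with integer digits $|k_s|\le b$.
An \emph{exchange} in a list of elements of $\cA$ replaces two entries with two elements of $\cA$ having the same sum.

\begin{lemma}\label{lem:digits}
Every list of eight elements of $\cA$ whose sum $k$ satisfies $|k|\le D$ can be transformed by exchanges into $(k_0,k_1M,k_2M^2,k_3M^3,0,0,0,0)$.
\end{lemma}

\begin{proof}
Say that $jM^s$ has level $s$ if $1\le|j|\le b$.
For $s=0,1,2$ in turn, repeat the following step while the list contains two entries $jM^s$ and $j'M^s$ of level $s$.
Write $j+j'=r+r'M$ with $|r|\le b$ and $|r'|\le1$, and replace the two entries with $rM^s$ and $r'M^{s+1}$.
The step reduces the number of entries of level $s$ and creates none of lower level.

Afterwards, each of the levels $0,1,2$ has at most one entry.
Reducing the sum modulo $M^3$ and using the uniqueness of the digits, we see that these entries are the nonzero numbers among $k_0$, $k_1M$, and $k_2M^2$.
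Hence the entries of level $3$ add up to $k_3M^3$.
While there are at least two of them, choose two of opposite signs if possible, and any two otherwise.
In either case their sum is a multiple of $M^3$ of absolute value at most $bM^3$, so we can replace them with their sum and $0$.
Finally, exchanges can reorder the list.
\end{proof}

\begin{theorem}\label{thm:psd}
Let $\K$ have the form \eqref{eq:P}, let $b,t\ge1$ be integers, and suppose that at least $t$ of the positive semidefinite factors have order at least $8b+1$.
Then every convex cone $\cD$ with $\CP(\K)\subseteq\cD\subseteq\NN(\K)$ satisfies
\[
\sxdeg\cD\ge t\,\frac{(2b+1)^4+1}{2}.
\]
\end{theorem}

\begin{proof}
Put $m:=8b+1$.
Choose $t$ matrix blocks of $x$ of order at least $m$, and index the first $m$ rows and columns of each by $\cA$.
Let $Z_g$ be the leading $m\times m$ submatrix of the $g$th chosen block, and let $Y_g$ be the leading $m\times m$ submatrix of the square of that block.
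We impose three groups of conditions on $L\in\cL$, each of which says that $L$ vanishes on certain visible forms.

First, we require $L(y^2)=0$ for each diagonal entry $y$ of the square of a chosen block that lies outside $Y_g$.
Such a $y$ is the sum of the squares of the entries in a row of the block.
By (N2), $L$ vanishes on all monomials containing these entries.
Under $L$, we may thus identify $Y_g$ with $Z_g^2$.

Second, with $Y:=\sum_gY_g$, we impose the usual trace condition for rank one,
\[
L\bigl((\tr Y)^2-\tr(Y^2)\bigr)=0.
\]
Under the above identification, $Y=WW^\top$ for $W:=[Z_1\ \cdots\ Z_t]$.
By the Cauchy--Binet formula, $(\tr Y)^2-\tr(Y^2)$ is twice the sum of the squares of the $2\times2$ minors of $W$, so these minors are null.
In a product of four entries of the matrices $Z_g$, we may therefore interchange the row indices of two factors without changing the value of $L$.
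As the $Z_g$ are symmetric, all eight indices may be permuted freely.
Hence there is a linear functional $\hat L$ on the forms of bidegree $(4,8)$ in $c\in\R^t$ and $v\in\R^{\cA}$ such that
\[
L\bigl(f(Z_1,\dots,Z_t)\bigr)=\hat L\bigl(f(c_1vv^\top,\dots,c_tvv^\top)\bigr).
\]
It is nonnegative on the squares of forms of bidegree $(2,4)$, since each of these forms arises from a quadratic form by the substitution.
The substitution sends $\tr(BY_g)$ to $c_g^2\|v\|^2v^\top Bv$ for every complex symmetric matrix $B$.
Consequently,
\begin{equation}\label{eq:vis}
\hat L\bigl(c_g^2c_h^2\|v\|^4f(v)\bigr)\text{ is a fixed linear function of }X(L)
\end{equation}
for all $g,h$ and every quartic form $f$.

Third, put $z_0:=v_0$ and $z_{\pm a}:=(v_a\pm\ii v_{-a})/\sqrt2$ for positive $a\in\cA$.
Then $\bar z_a=z_{-a}$ and $\|v\|^2=\sum_{a\in\cA}z_az_{-a}$.
For every $g$ and every binomial $r=z_{a_1}z_{a_2}-z_{a_3}z_{a_4}$ with $a_1+a_2=a_3+a_4$, we require
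\[
\hat L(c_g^4\|v\|^4|r|^2)=0,
\]
which is a linear condition on $X(L)$ by \eqref{eq:vis}.
Since $\|v\|^4=\sum_{a,a'}(v_av_{a'})^2$, all forms $c_g^2v_av_{a'}r$ are null for $\hat L$.
Thus $\hat L(c_g^2c_h^2rf)=0$ for every sextic form $f$ in $v$.
In other words, $\hat L(c_g^2c_h^2z_{a_1}\cdots z_{a_8})$ is invariant under exchanges in $(a_1,\dots,a_8)$.

Let $\cC$ be the intersection of $\cD$ with the subspace defined by the three groups of conditions.
By Proposition~\ref{prop:mom}, each element of $\cC$ equals $X(L)$ for some $L\in\cL$ satisfying them.
For $|k|\le D$, define the quartic form $w_k:=\prod_{s=0}^3z_{k_sM^s}$, and note that $\bar w_k=w_{-k}$.
If $|k|,|l|\le D/2$, then $\|v\|^4w_{k+l}$ is a sum of $m^2$ products of eight of the $z_a$, each with index sum $k+l$.
The form $w_kw_l$ is another such product.
Lemma~\ref{lem:digits} therefore gives
\begin{equation}\label{eq:toep}
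\hat L(c_g^2c_h^2w_kw_l)=m^{-2}\hat L\bigl(c_g^2c_h^2\|v\|^4w_{k+l}\bigr).
\end{equation}

Let $V$ be the space of the real functions
\[
f(c,\theta)=\sum_{g=1}^tc_g^2\sum_{|k|\le D/2}\gamma_{g,k}\exp(\ii k\theta),\qquad\gamma_{g,-k}=\overline{\gamma_{g,k}},
\]
on $\R^t\times\R$. Its dimension is $t(D+1)$.
Given $f\in V$, the form $G:=\sum_{g,k}\gamma_{g,k}c_g^2w_k$ is real.
By \eqref{eq:vis} and \eqref{eq:toep}, there is a linear functional $\lambda$ on $\Sym^n$ such that $\lambda(X(L))=\hat L(G^2)\ge0$ whenever $L$ satisfies the three groups of conditions.
In particular, $\lambda$ is nonnegative on $\cC$.

Finally, let $v(\theta)\in\R^{\cA}$ be determined by $z_a=\exp(\ii a\theta)$ for all $a\in\cA$.
Let $L_{c,\theta}$ be the evaluation at the point $x$ with $Z_g=c_gv(\theta)v(\theta)^\top$ and all other coordinates zero.
It satisfies the three groups of conditions, and $\psi(c,\theta):=X(L_{c,\theta})$ belongs to $\CP(\K)$, hence to $\cC$.
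Since $w_k(v(\theta))=\exp(\ii k\theta)$, we have $\lambda(\psi(c,\theta))=f(c,\theta)^2$.
Lemmas~\ref{lem:ops} and \ref{lem:crit} give $\sxdeg\cD\ge\sxdeg\cC\ge t(D+1)$, as claimed.
\end{proof}

\begin{remark}
The dual of every level of the inner-approximation hierarchy of NN type~\cite{NNh} lies between $\CP(\K)$ and $\NN(\K)$.
Theorem~\ref{thm:psd} thus applies to all these cones.
\end{remark}

\section{Comparison of the Upper and Lower Bounds}\label{sec:comp}
\subsection{Proof of Theorem~\ref{thm:main}}
The upper bound is Proposition~\ref{prop:upper}.
Let $\sigma$ be the degree of the cone under consideration, so that $\sigma\ge n$ by \eqref{eq:n}.
Fix a power of two $r$, and suppose that exactly $t\ge1$ indices $h\ge2$ satisfy $r\le n_h<2r$.
Let $\beta_r$ be the sum of $T_{d_h}$ over these indices.

In the case \eqref{eq:S} with $r\ge32$, take $b=r/16-1$.
Then $4(4b+3)\le r\le n_1$, and Theorem~\ref{thm:soc} gives $\sigma\ge tr^2/256$.
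Since $\beta_r\le2tr^2$, we obtain $\beta_r\le512\sigma$.

In the case \eqref{eq:P} with $r\ge16$, take $b=r/8-1$.
Then $8b+1\le r$ and $2b+1\ge3r/16$, so Theorem~\ref{thm:psd} gives $\sigma\ge t(3r/16)^4/2$.
Since $d_h\le2r^2-1$, we have $\beta_r\le2tr^4\le3237\sigma$.

In the remaining cases, $d_h\le120$ for all these indices.
Hence $T_{d_h}\le61d_h$ and $\beta_r\le61n\le61\sigma$.

There are $\kappa(\K)$ values of $r$ to consider, and $n_1\le\sigma$.
Therefore $\beta(\K)\le(1+3237\kappa(\K))\sigma\le4000\,\kappa(\K)\sigma$.\qed

\subsection{Cones from mixed 0--1 programming and the max-cut problem}
For the cones \eqref{eq:tests}, the theorems of Section~\ref{sec:lower} give better constants.

\begin{corollary}\label{cor:tests}
For all positive integers $p$ and $m$,
\begin{gather*}
\Bigl\lfloor\frac{p+2}{8}\Bigr\rfloor^2\le\sxdeg\NN(\R_+^{2p+1}\times\LL^p)\le T_p+2p+1,\\
\frac32\Bigl(\Bigl(2\Bigl\lfloor\frac{m-1}{8}\Bigr\rfloor+1\Bigr)^4+1\Bigr)\le\sxdeg\NN\bigl(\R_+\times\svec(\Sym_+^m)^3\bigr)\le3T_{T_m}+1.
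\end{gather*}
Both degrees are $\Theta(n^2)$ in the dimension $n$ of the underlying cone, whereas the ZVP-type cones have degree exactly $n$.
\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:soc} with $t=1$ and $b=\lfloor(p+2)/8\rfloor-1$, for which $4(4b+3)\le2p$, and Theorem~\ref{thm:psd} with $t=3$ and $b=\lfloor(m-1)/8\rfloor$.
If $b<1$, the lower bound follows from \eqref{eq:n}.
The upper bounds are those of Proposition~\ref{prop:upper}.
\end{proof}

The ratios of the upper to the lower bounds tend to $32$ and $64$, respectively.
The lower bounds describe the rate of growth, and they do not improve on \eqref{eq:n} at the small sizes tested in \cite{NN}.
At those sizes, the sign reduction is worthwhile.
For $p=10$ and $m=5$, where memory failures were first reported, it lowers the largest block order from $496$ to $76$ and from $1081$ to $361$, respectively.

\section{Conclusion}\label{sec:conc}
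We have shown that the quadratic order of the moment matrix reflects a property of the NN-type GDNN cone itself.
For the cones covered by Theorem~\ref{thm:main}, no exact semidefinite representation improves on the block order given by sign symmetries by more than a factor $O(\kappa(\K))$.
For the two families \eqref{eq:tests}, this factor is a constant, so the linear block order of the ZVP-type cone cannot be reached.

Several questions remain.
First, we do not know whether the factor $\kappa(\K)$ can be removed when the factors of $\K$ have many different sizes.
Second, our bounds for $\R_+^{n_1}\times\LL^p$ do not match when $n_1$ is much smaller than $p$.
Third, the matrices constructed in Lemma~\ref{lem:small} need not be completely positive, so our proof does not exclude a cone with small blocks between $\CP(\R_+^{n_1}\times\LL^p)$ and the NN-type cone.
Finally, our bounds concern exact representations.
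The number of small blocks needed to approximate the NN-type cone to a given accuracy is a separate problem.

\begin{thebibliography}{99}
\bibitem{Averkov}G. Averkov: Optimal size of linear matrix inequalities in semidefinite approaches to polynomial optimization. \textit{SIAM Journal on Applied Algebra and Geometry}, \textbf{3} (2019), 128--151.
\bibitem{BMP}L. Bai, J.E. Mitchell, and J.-S. Pang: On conic QPCCs, conic QCQPs and completely positive programs. \textit{Mathematical Programming}, \textbf{159} (2016), 109--136.
\bibitem{BKT}M. Bodirsky, M. Kummer, and A. Thom: Spectrahedral shadows and completely positive maps on real closed fields. arXiv:2206.06312.
\bibitem{Burer}S. Burer: On the copositive representation of binary and continuous nonconvex quadratic programs. \textit{Mathematical Programming}, \textbf{120} (2009), 479--495.
\bibitem{BD}S. Burer and H. Dong: Representing quadratically constrained quadratic programs as generalized copositive programs. \textit{Operations Research Letters}, \textbf{40} (2012), 203--206.
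\bibitem{Fawzi}H. Fawzi: On representing the positive semidefinite cone using the second-order cone. \textit{Mathematical Programming}, \textbf{175} (2019), 109--118.
\bibitem{GP}K. Gatermann and P.A. Parrilo: Symmetry groups, semidefinite programs, and sums of squares. \textit{Journal of Pure and Applied Algebra}, \textbf{192} (2004), 95--128.
\bibitem{Lofberg}J. L\"ofberg: Pre- and post-processing sum-of-squares programs in practice. \textit{IEEE Transactions on Automatic Control}, \textbf{54} (2009), 1007--1011.
\bibitem{N26}M. Nishijima: Copositive and completely positive cones over symmetric cones of rank at least 5. arXiv:2602.23725.
\bibitem{NNh}M. Nishijima and K. Nakata: Approximation hierarchies for copositive cone over symmetric cone and their comparison. \textit{Journal of Global Optimization}, doi:10.1007/s10898-023-01319-3.
\bibitem{NN}M. Nishijima and K. Nakata: Generalizations of doubly nonnegative cones and their comparison. arXiv:2204.12119 (version of December 2023).
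\bibitem{Saunderson}J. Saunderson: Limitations on the expressive power of convex cones without long chains of faces. \textit{SIAM Journal on Optimization}, \textbf{30} (2020), 1033--1047.
\bibitem{Scheiderer}C. Scheiderer: Second-order cone representation for convex sets in the plane. \textit{SIAM Journal on Applied Algebra and Geometry}, \textbf{5} (2021), 114--139. Numbering as in arXiv:2004.04196.
\bibitem{ZVP}L.F. Zuluaga, J. Vera, and J. Pe\~na: LMI approximations for cones of positive semidefinite forms. \textit{SIAM Journal on Optimization}, \textbf{16} (2006), 1076--1091.
\end{thebibliography}
\end{document}
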